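# The Optimal Segmental Phase Margin under Unknown Gain

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper solves a controller synthesis problem for the segmental phase. The plant is square and real-rational, with poles and zeros in the open right half-plane and none on the imaginary axis. It is followed in a cyclic loop by uncertain components whose segmental phases lie in frequency-dependent bands of total width less than $\pi$. Their gains lie in a finite but arbitrarily large range, on which the controller may depend. We prove that the bands can be tolerated, with some slack, if and only if the interpolation constraints of the plant are met by a stable idempotent transfer matrix whose gain stays below the cosecant of half the total width. The optimal margin is zero for every single-channel plant of this kind. It is positive for every multichannel plant whose unstable poles and zeros are simple. When these poles and zeros occupy at most half of the output channels, the condition is convex: the numerical range of a complementary sensitivity must lie in an ellipse with foci $0$ and $1$. In that case, the margin is at least half of the angle given by $\mathcal H_\infty$ design at a known gain, and we determine its sharp bounds.

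## I. Introduction

Classical control theory asks two questions about a stability margin: how large it is for a given loop, and how large a controller can make it. For a single-input single-output (SISO) linear time-invariant (LTI) plant $P$, the second question has an exact answer. Suppose that $P$ has both a pole and a zero in the open right half-plane, and let $\gamma_0$ be the infimal $\mathcal H_\infty$ norm of the complementary sensitivity. One LTI controller can stabilize $kP$ for all $k\in[k_1,k_2]$ only if

$$
\frac{k_2}{k_1}<\left(\frac{\gamma_0+1}{\gamma_0-1}\right)^2; \tag{1}
$$

see [2] and [3, Ch. 11].

For multi-input multi-output (MIMO) systems with gain-bounded uncertainty, the two questions are answered by the small gain theorem and by $\mathcal H_\infty$ synthesis [4]. On the phase side, Chen, Chen, Zhao, Chen and Qiu [1] introduced the segmental phase and proved a small phase theorem for cyclic loops. They left a counterpart of $\mathcal H_\infty$ synthesis open. Necessary and sufficient robustness tests and methods for computing the phase have since appeared [5], [6], and an angle for nonlinear systems is studied in [7]. These works take the loop as given. Sufficient design conditions for closed-loop phase constraints appear in [8].

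The difficulty in synthesis is that a phase bound says nothing about gain. A set of systems with phase in $[-r,r]$ contains $kI$ for every $k>0$. We will see that robustness to this set amounts to solving a continuum of $\mathcal H_\infty$ problems, one for each $k$, with a single controller. By (1), this is impossible for the SISO plants above once the gain range is large.

Two earlier lines of work are closest to ours. The first is the multivariable gain margin problem [2], [9], [10], which concerns stability under a scalar gain alone. It has long been known that MIMO plants can escape (1) by assigning poles and zeros to different channels. The second is the trade-off between gain margin and sensitivity, solved for SISO plants in [11]. To the best of our knowledge, neither determines how much phase uncertainty a MIMO loop can withstand as the gain range grows.

This paper determines that amount, for square plants without imaginary-axis poles or zeros and for phase bands of total width less than $\pi$. The main observation is that robustness over ever larger gain ranges forces the complementary sensitivity toward a *projection-valued* analytic function. Conversely, every such function that meets the plant's interpolation constraints yields robust controllers. This gives an exact synthesis condition (Theorem 1) and a rank test for a positive margin (Theorem 2).

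If the unstable poles and zeros occupy at most half of the output channels, a dilation argument makes the condition convex (Theorem 3). The optimal margin $\varphi^\star$ is then given by

$$
\frac1{\sin\varphi^\star}=\inf_T\ \sup_\omega\ \max_{|x|=1}\Big(|x^*T(j\omega)x|+|x^*(I-T(j\omega))x|\Big),
$$

where $T$ ranges over the affine set defined by the interpolation constraints. For these plants, an arbitrarily large gain range costs at most a factor of two in angle relative to $\mathcal H_\infty$ design (Theorem 4).

Section II formulates the problem. Sections III and IV develop the matrix and system tools, Section V presents the main results, and Section VI concludes. The longer proofs are in the appendices.

*Notation:* $\mathbb C_+$ is the open right half-plane, and $\mathcal{RH}_\infty$ is the set of stable proper real-rational matrices of the size given by the context. A *unit* is an element of $\mathcal{RH}_\infty$ whose inverse is in $\mathcal{RH}_\infty$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the spectral norm. The variable $\lambda=(1-s)/(1+s)$ identifies $\mathbb C_+$ with the unit disk. Frequencies range over $[0,\infty]$ unless stated otherwise.

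## II. Problem Formulation

For nonzero $x,y\in\mathbb C^n$, let $\angle(x,y)=\arccos\big(\operatorname{Re}(x^*y)/(|x||y|)\big)$. This is the geodesic distance between $x/|x|$ and $y/|y|$ on the unit sphere. Expanding the square shows that, for $r<\pi/2$,

$$
\angle(x,y)\le r,\quad k=\frac{|y|}{|x|\cos r}\quad\Longrightarrow\quad |y-kx|\le k|x|\sin r. \tag{2}
$$

An invertible matrix $A$ has the singular angle $\theta(A)=\sup_{x\ne0}\angle(x,Ax)$ [12] and the normalized numerical range

$$
\mathcal N(A)=\{x^*Ax/(|x||Ax|):x\neq0\}.
$$

Suppose that $\mathcal N(A)$ lies in a circular segment of the unit disk smaller than a half-disk. Then the smallest segment covering it is unique [1, Prop. 1], and its arc is the *segmental phase* $\Psi(A)$. Inclusions between phase intervals are read as inclusions between arcs. We use three facts.

- **(F1)** $\Psi(zA)=\angle z+\Psi(A)$ for every nonzero scalar $z$.
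- **(F2)** If $\Psi(A)\subset[-r,r]$ with $r<\pi/2$, then $\theta(A)\le r$. If $\theta(A)<\pi/2$ and $\mathcal N(A)$ is symmetric about the real axis, then uniqueness gives $\Psi(A)=[-\theta(A),\theta(A)]$.
- **(F3)** $\theta(AB)\le\theta(A)+\theta(B)$.

Consider the cyclic negative feedback loop formed, in this order, by a controller $C$, a plant $P$ and stable uncertain components $\Delta_1,\dots,\Delta_m$, all of size $n\times n$. Controllers are proper and real-rational, and stability means internal stability. If $C$ stabilizes $P$, put

$$
T=PC(I+PC)^{-1},\qquad S=I-T,\qquad \Delta=\Delta_m\cdots\Delta_1 .
$$

The loop is then stable if and only if $S+\Delta T$ is a unit [4, Ch. 9]. The complementary sensitivity of the pair $(kP,C)$ is $T_k=kT(S+kT)^{-1}$.

The following assumptions hold throughout.

**Assumption 1.** The plant $P$ is proper and real-rational, and $\det P\not\equiv0$. It has at least one pole and one zero in $\mathbb C_+$, and no poles or zeros on the finite imaginary axis. It may be strictly proper.

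**Assumption 2.** The phase bands $[\alpha_i(\omega),\beta_i(\omega)]$ have continuous endpoints $\alpha_i<\beta_i$ on $[0,\infty]$, with $\alpha_i+\beta_i=0$ at $\omega=0$ and $\omega=\infty$. Their *total radius* satisfies

$$
r(\omega):=\tfrac12\sum_{i=1}^m\big(\beta_i(\omega)-\alpha_i(\omega)\big)<\pi/2 .
$$

For $R>1$, let $\mathcal S_R[\alpha,\beta]$ be the set of $\Delta\in\mathcal{RH}_\infty$ such that, at every frequency, the singular values of $\Delta(j\omega)$ lie in $[1/R,R]$ and $\Psi(\Delta(j\omega))\subset[\alpha(\omega),\beta(\omega)]$. These sets exhaust the phase-bounded sets of [1] as $R\to\infty$. No single controller works for all $R$, because a vanishing gain exposes the unstable poles. We therefore let the controller depend on $R$.

**Definition 1.** The bands are *tolerable* if there is $\varepsilon>0$ with the following property. For every $R>1$, some controller makes the loop stable for all $\Delta_i\in\mathcal S_R[\alpha_i-\varepsilon,\beta_i+\varepsilon]$. The *optimal segmental phase margin* $\varphi^\star(P)$ is the supremum of the constants $r\in(0,\pi/2)$ for which the single band $[-r,r]$ is tolerable. It is zero if there is no such constant.

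**Problem 1 (Phase synthesis).** Characterize the tolerable bands, construct the controllers, and find $\varphi^\star(P)$.

## III. Idempotent Matrices and Ellipses

For a square matrix $A$, define

$$
\nu(A)=\max_{|x|=1}\big(|x^*Ax|+|1-x^*Ax|\big).
$$

This is the major axis of the smallest ellipse with foci $0$ and $1$ that covers the numerical range of $A$. The function $\nu$ is convex and at least $1$. It does not increase on passing to a principal submatrix.

**Lemma 1.** If $E^2=E\ne0$, then $\nu(E)\le\|E\|$.

*Proof.* In an orthonormal basis, $E=\left[\begin{smallmatrix}I&X\\0&0\end{smallmatrix}\right]$ and $\|E\|^2=1+\|X\|^2$. For a unit vector $x=(x_1,x_2)$, put $a=|x_1|^2$, $c=|x_2|^2$ and $w=x_1^*Xx_2$. The case $ac=0$ is immediate. Otherwise, since $a+c=1$, the Cauchy–Schwarz inequality gives

$$
\big(|a+w|+|c-w|\big)^2\le\frac{|a+w|^2}{a}+\frac{|c-w|^2}{c}=1+\frac{|w|^2}{ac}\le\|E\|^2. \qquad\blacksquare
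$$

For the converse direction we use Ando's theorem [13]: if $|x^*Xx|\le1$ for all unit vectors $x$, then $X=2(I-K^*K)^{1/2}K$ for a contraction $K$. Its use to obtain dilations from elliptical numerical ranges is known [14]. We need the following consequence.

**Lemma 2.** Let $A\in\mathbb C^{d\times d}$, with $I-A$ invertible and $\nu(A)<\gamma$. Then the set of positive definite $H$ satisfying

$$
A^*A+(I-A)^*H(I-A)<\gamma^2(I+H^{-1})^{-1} \tag{3}
$$

is nonempty and convex.

*Proof.* Convexity holds because $(I+H^{-1})^{-1}=I-(I+H)^{-1}$ is matrix concave.

Choose $\gamma_1\in(\nu(A),\gamma)$. Choose $t>0$ so small that $A_1=(A-tI/2)/(1-t)$ satisfies $\nu(A_1)\le\gamma_1$. Put $M=2A_1-I$ and $\delta=\sqrt{\gamma_1^2-1}$. The numerical range of $M$ lies in the ellipse centered at $0$ with semi-axes $\gamma_1$ and $\delta$. Hence Ando's theorem applies to

$$
X=\frac{M+M^*}{2\gamma_1}+\frac{M-M^*}{2\delta}.
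$$

With the resulting contraction $K$, define

$$
V_1=\begin{bmatrix}(I-K^*K)^{1/2}\\K\end{bmatrix},\qquad
E_1=\frac12\begin{bmatrix}I&(\gamma_1+\delta)I\\(\gamma_1-\delta)I&I\end{bmatrix}.
$$

Then $V_1$ is an isometry, $E_1$ is an idempotent of norm $\gamma_1$, and $V_1^*E_1V_1=A_1$. Next let

$$
E=\operatorname{diag}\left(E_1,\ \tfrac12\begin{bmatrix}I&I\\I&I\end{bmatrix}\right),\qquad
V=\begin{bmatrix}\sqrt{1-t}\,V_1\\ \sqrt t\,I\\0\end{bmatrix}.
$$

Again $V$ is an isometry and $E$ is an idempotent of norm $\gamma_1$. Now $V^*EV=A$.

The matrix $F=EV-VA$ satisfies $V^*F=0$. It is injective, because its last block is $\sqrt t\,I/2$. Thus $H=(I-A)^{-*}F^*F(I-A)^{-1}$ is positive definite. For $x,u\in\mathbb C^d$, let

$$
z=Vx-(I-E)V(I-A)^{-1}u=V(x-u)+F(I-A)^{-1}u .
$$

Since $Ez=VAx+Fx$, the bound $|Ez|\le\gamma_1|z|$ reads

$$
|Ax|^2+|Fx|^2\le\gamma_1^2\big(|x-u|^2+u^*Hu\big).
$$

The minimum of the bracket over $u$ is $x^*(I+H^{-1})^{-1}x$. This proves (3). $\blacksquare$

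## IV. The Interpolation Constraints of a Plant

Call an analytic matrix function $F$ on $\mathbb C_+$ *admissible* if

$$
P^{-1}F,\qquad (I-F)P,\qquad P^{-1}FP
$$

have no poles in $\mathbb C_+$. Let $\mathcal T(P)$ be the affine set of admissible elements of $\mathcal{RH}_\infty$. For simple poles $p$ and zeros $z$ at distinct points, the constraints are the familiar $T(p)u=u$ and $v^*T(z)=0$, where $u$ and $v$ are the output directions. Every $T\in\mathcal T(P)$ has the eigenvalue $1$ at an unstable pole, so $\|T\|_\infty\ge1$.

Fix real scalar finite Blaschke products $b_1,b_2$ such that $b_1P$ and $b_2P^{-1}$ have no poles in $\mathbb C_+$. Let $b=b_1b_2$, normalized by $b(\infty)=1$.

**Lemma 3.**

1. If $C$ stabilizes $kP$, then $T_k\in\mathcal T(P)$. If $T\in\mathcal T(P)$ is strictly proper and $P^{-1}T$ is proper, then $C=P^{-1}T(I-T)^{-1}$ stabilizes $P$ with complementary sensitivity $T$.
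2. If $F$ is admissible and $X$ is analytic on $\mathbb C_+$, then $F+bX$ and $F+FX(I-F)$ are admissible.
3. Locally uniform limits of admissible functions are admissible.

*Proof.* The four closed-loop maps are $I-T$, $P^{-1}T$, $(I-T)P$ and $I-P^{-1}TP$. Since $\mathcal T(kP)=\mathcal T(P)$, this gives the first statement. The second follows by substitution. For the third, apply Cauchy's formula to the three products on small circles around the zeros of $b$. $\blacksquare$

We attach three integers to the plant. The Smith–McMillan form over $\mathcal{RH}_\infty$ [15] is

$$
P=U_1\operatorname{diag}(g_1,\dots,g_n)U_2, \tag{4}
$$

where $U_1,U_2$ are units. A pole of $g_{i+1}$ in $\mathbb C_+$ is a pole of $g_i$, and a zero of $g_i$ in $\mathbb C_+$ is a zero of $g_{i+1}$. Let $n_p$ and $n_z$ count the entries with a pole and with a zero in $\mathbb C_+$, respectively. These are the largest geometric multiplicities of the unstable poles and zeros.

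The *number of occupied channels* $d$ is the least size of a square real-rational $P_0$ such that

$$
OP=\operatorname{diag}(P_0,I)\,W, \tag{5}
$$

where $O$ is a constant orthogonal matrix and $W$ is real-rational, with $W$ and $W^{-1}$ free of poles in $\mathbb C_+$.

**Lemma 4.** The integer $d$ is at most the total number of poles and zeros of $P$ in $\mathbb C_+$, counted with multiplicity.

*Proof.* Coprime and inner–outer factorizations give $P=B^{-1}ZW$ with $W$ as above. Here $B$ and $Z$ are inner and equal $I$ at infinity, and their degrees are the numbers of unstable poles and zeros. In a balanced realization, such an inner matrix has the form $I-G(sI-A)^{-1}G^\top$, where the number of columns of $G$ is its degree. Thus $B$ and $Z$ preserve the span of the columns of their two matrices $G$ and act as the identity on its orthogonal complement. $\blacksquare$

Passing from $P$ to $\operatorname{diag}(P_0,I)$ only conjugates $\mathcal T(P)$ by $O$. In these coordinates, the leading $d\times d$ block of an element of $\mathcal T(P)$ belongs to $\mathcal T(P_0)$. Conversely, $\operatorname{diag}(T,0)\in\mathcal T(P)$ whenever $T\in\mathcal T(P_0)$.

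## V. Main Results

### A. A Phase Synthesis Theorem

**Theorem 1.** Under Assumptions 1 and 2, the following are equivalent.

1. The bands are tolerable.
2. There is a continuous $\rho$, with $r<\rho<\pi/2$, such that for every $R>1$ some controller stabilizes $kP$ and achieves $\|T_k(j\omega)\|\sin\rho(\omega)\le1$ for all $k\in[1/R,R]$ and all $\omega$.
3. There is $\Pi\in\mathcal T(P)$ with $\Pi^2=\Pi$ and

$$
\|\Pi(j\omega)\|\sin r(\omega)<1\qquad\text{for all }\omega\in[0,\infty]. \tag{6}
$$

*Proof.* See Appendix A. $\blacksquare$

The centers of the bands and the number of components do not appear in (6). The norm of a nontrivial idempotent is the cosecant of the smallest angle between its range and its kernel. Condition (6) thus asks for an analytic splitting of the output space into two subspaces separated by more than $r(\omega)$. Up to a scalar filter, the controller constructed in the proof applies high gain on one subspace, which carries the unstable poles. It applies low gain on the other, which accommodates the zeros. Bounded analytic projections also play a central role in the corona problem [16].

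Define

$$
\gamma^\star=\inf\{\|\Pi\|_\infty:\ \Pi\in\mathcal T(P),\ \Pi^2=\Pi\},
$$

with $\inf\emptyset=\infty$. Applying Theorem 1 to constant radii gives the following.

**Corollary 1.** We have $\varphi^\star(P)=\arcsin(1/\gamma^\star)$ and

$$
\gamma^\star=\lim_{R\to\infty}\ \inf_C\ \max_{1/R\le k\le R}\|T_k\|_\infty,
$$

where $C$ ranges over the controllers that stabilize $kP$ for all $k\in[1/R,R]$.

**Theorem 2.** The margin $\varphi^\star(P)$ is positive if and only if $n_p+n_z\le n$.

*Proof.* Let $\Pi\in\mathcal T(P)$ be idempotent. Its rank equals its trace and is therefore constant. At a common pole of $g_1,\dots,g_{n_p}$, the first $n_p$ columns of $(I-\Pi)U_1$ vanish. Hence $\operatorname{rank}\Pi\ge n_p$. At a common zero of the last $n_z$ entries, the last $n_z$ rows of $U_1^{-1}\Pi$ vanish. Hence $\operatorname{rank}\Pi\le n-n_z$.

Conversely, suppose that $n_p+n_z\le n$. Then the first $n_p$ entries in (4) have no zeros in $\mathbb C_+$, and the others have no poles there. Substitution shows that $U_1\operatorname{diag}(I_{n_p},0)U_1^{-1}$ is admissible. $\blacksquare$

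In particular, $\varphi^\star=0$ when $n=1$. If $n\ge2$ and the unstable poles and zeros are simple, then $\varphi^\star>0$.

The same margin governs nonlinear and time-varying components. Let $\|\cdot\|_\tau$ and $\langle\cdot,\cdot\rangle_\tau$ be the norm and inner product of $\mathcal L_2[0,\tau]$. In the spirit of [7], consider the causal operators $\Delta$ on $\mathcal L_{2e}$ that satisfy, for all $u$ and $\tau$,

$$
R^{-1}\|u\|_\tau\le\|\Delta u\|_\tau\le R\|u\|_\tau,\qquad
\langle u,\Delta u\rangle_\tau\ge\cos r\,\|u\|_\tau\|\Delta u\|_\tau. \tag{7}
$$

**Corollary 2.** Let $m=1$, and let $r\in(0,\pi/2)$ be constant. If $r<\varphi^\star$, then for each $R$ some LTI controller makes every well-posed loop satisfying (7) finite-gain $\mathcal L_2$-stable. If $r>\varphi^\star$ and $R$ is large, every LTI controller is destabilized by an LTI system satisfying (7).

*Proof.* Let $r<\varphi^\star$. By Corollary 1, choose $C$ so that $\|T_k\|_\infty\sin r\le c<1$ for all $k\in[1/R,R/\cos r]$. Let $u$ be the input of $\Delta$ and $e$ the vector of external inputs. Fix $\tau$ with $\|u\|_\tau>0$, and put

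$$
k=\frac{\|\Delta u\|_\tau}{\|u\|_\tau\cos r},\qquad \delta=\Delta u-ku .
$$

The loop is the stable LTI loop with gain $k$, driven by $e$ and $\delta$. Hence $ku=-T_k\delta+G_ke$, where $G_k$ is stable and uniformly bounded in $k$. By (2), $\|\delta\|_\tau\le k\sin r\,\|u\|_\tau$. Therefore

$$
(1-c)k\|u\|_\tau\le\|G_k\|_\infty\|e\|_\tau .
$$

This bounds $u$ and $\delta$, and hence all signals, uniformly in $\tau$.

For the converse, (7) contains all systems $k(I+D)$ with $D\in\mathcal{RH}_\infty$, $\|D\|_\infty\le\sin r$ and $k\in[1/R_1,R_1]$, where $R_1=R(1-\sin r)$. By necessity of the small gain condition [4, Th. 9.1], robust stability forces $\|T_k\|_\infty\le1/\sin r$ on this interval. For $r>\varphi^\star$ and large $R$, this contradicts Corollary 1. $\blacksquare$

### B. A Convex Characterization

The constraint $\Pi^2=\Pi$ is not convex. It can be removed when enough channels are unoccupied.

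**Theorem 3.** If the bands are tolerable, then some $T\in\mathcal T(P)$ satisfies

$$
\nu(T(j\omega))\sin r(\omega)<1\qquad\text{for all }\omega\in[0,\infty]. \tag{8}
$$

If $2d\le n$, the converse holds as well, and

$$
\frac1{\sin\varphi^\star(P)}=\inf_{T\in\mathcal T(P)}\ \sup_\omega\ \nu(T(j\omega)).
$$

*Proof.* See Appendix B. $\blacksquare$

By Lemma 4, the hypothesis $2d\le n$ holds for every plant with at most $n/2$ unstable poles and zeros in total. Any other plant satisfies it after at most $n$ pilot channels are added, that is, after $P$ is replaced by $\operatorname{diag}(P,I)$. The pilots pass through the same uncertain components and may be cross-coupled with the other channels.

**Remark 1.** The threshold $2d$ cannot be lowered. Let $g$ be a SISO plant satisfying Assumption 1, and let $P=\operatorname{diag}(gI_d,I_{n-d})$. The convex problem has a finite value. Yet Theorem 2 gives $\varphi^\star(P)=0$ whenever $n<2d$.

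### C. Comparison with $\mathcal H_\infty$ Design

Let $\gamma_0=\inf_{T\in\mathcal T(P)}\|T\|_\infty$, the value of a standard one-block problem, and let $\varphi_0=\arcsin(1/\gamma_0)$. This is the half-angle subtended at the origin by the optimal uncertainty disk $|\Delta-1|<1/\gamma_0$ around a known gain.

For an elliptic modulus $\kappa\in(0,1)$, let

$$
q(\kappa)=\exp\big(-\pi K(\sqrt{1-\kappa^2})/K(\kappa)\big)
$$

be its nome, where $K$ is the complete elliptic integral of the first kind.

**Theorem 4.** Suppose that $2d\le n$ and $\gamma_0>1$. Put $\varphi_e=2\arctan\sqrt{q(1/\gamma_0)}$. Then

$$
\frac{\varphi_0}{2}<\varphi_e\le\varphi^\star(P)\le\varphi_0 .
$$

If $d=1$, then $\varphi^\star(P)=\varphi_e$. For every value $\gamma_0>1$, each of the bounds $\varphi_e$ and $\varphi_0$ is attained by some plant.

*Proof.* See Appendix C. $\blacksquare$

Since $q(\kappa)\sim\kappa^2/16$ as $\kappa\to0$, the ratio $\varphi_e/\varphi_0$ tends to $1/2$ as $\gamma_0\to\infty$. The factor of two is therefore sharp.

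**Example 1.** Let $P_0=(s-3)/(s-1)$, for which $\gamma_0=2$ and $\varphi_0=30^\circ$. By (1), no LTI controller handles a gain ratio of $9$, even without phase uncertainty.

Now add one pilot channel, so that $P=\operatorname{diag}(P_0,1)$. Theorem 4 gives $\varphi^\star\approx15.27^\circ$. Every smaller phase radius can be tolerated over any prescribed gain range. A first-order idempotent already comes close:

$$
\Pi=\frac12\begin{bmatrix}1+M&1+M\\1-M&1-M\end{bmatrix},\qquad M=(2+\sqrt3)\,\frac{\sqrt3-s}{\sqrt3+s}.
$$

It is admissible because $M(1)=1$ and $M(3)=-1$. Its gain is $\sqrt{1+|M|^2}=1/\sin15^\circ$ at every frequency.

## VI. Conclusions and Future Works

Under Assumptions 1 and 2, synthesis against segmental phase uncertainty over arbitrarily large gain ranges is equivalent to interpolation by stable idempotents. When at most half of the channels are occupied, the problem is convex, and its value is within a factor of two of the $\mathcal H_\infty$ angle.

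Several questions remain. When $2d>n$, Theorems 1 and 2 still hold, but Theorem 3 gives only an upper bound on the margin. Our controllers have gains and bandwidths that grow with $R$, so the exact trade-off for a fixed gain range or bandwidth is of interest. We have also not treated imaginary-axis poles, or loops in which known MIMO components separate the uncertain ones.

## Appendix A: Proof of Theorem 1

### 1) Removing the centers

By Fejér's theorem, every continuous real function on $[0,\infty]$ is a uniform limit of functions $\operatorname{Re}h$, where $h$ is a real polynomial in $\lambda$. If it vanishes at $0$ and $\infty$, it is also a uniform limit of functions $\operatorname{Im}h$. Sufficiently long Taylor polynomials of $e^h$ are units. Hence scalar units can approximate any positive continuous gain. They can also approximate any continuous phase that vanishes at both ends.

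Choose scalar units $w_i$ whose phases are within $\varepsilon/2$ of $(\alpha_i+\beta_i)/2$. Replacing $\Delta_i$ by $\Delta_i/w_i$ and $C$ by $w_1\cdots w_mC$ does not affect stability. By (F1), this shifts the phase of $\Delta_i$ by $-\angle w_i$. It changes the gain bounds by a fixed factor. The substitution is reversible, so the given bands are tolerable exactly when the centered bands $[-r_i,r_i]$ are, where $r_i=(\beta_i-\alpha_i)/2$. We work with the centered bands from now on.

### 2) Test perturbations

The next lemma adapts the all-pass construction behind necessity of the small gain theorem. A related interpolation method is used in [5].

**Lemma 5.** Let $v$ be a scalar unit with $\|v\|_\infty<1$. Put $\rho(\omega)=2\arctan|v(j\omega)|$ and $R_v=(1+\|v\|_\infty)/(1-\|v\|_\infty)$. If $0<\omega_0<\infty$ and the unit vectors $x,y$ satisfy $\angle(x,y)\le\rho(\omega_0)$, then some $\Delta\in\mathcal S_{R_v}[-\rho,\rho]$ satisfies $\Delta(j\omega_0)x=y$.

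*Proof.* If $x=y$, take $\Delta=I$. Otherwise, choose $t\in(0,1]$ so that $a=tv(j\omega_0)(x+y)$ and $c=y-x$ have equal length. Choose a unimodular $\zeta$ with $\zeta c^*a\le0$, and let $\xi=(\zeta a-c)/|\zeta a-c|$. Then

$$
\zeta(I-2\xi\xi^*)a=c .
$$

Every unimodular number is the value at $j\omega_0$ of a real stable scalar all-pass function. Choose such functions $h_1,\dots,h_n$ with $|\xi_l|h_l(j\omega_0)=\xi_l$. Choose another, $h_0$, with $(h_0h_1\cdots h_n)(j\omega_0)=\zeta$. Let $g$ be the column with entries $|\xi_l|h_l$, and define

$$
V(s)=(h_0h_1\cdots h_n)(s)\,\big(I-2g(s)g(-s)^\top\big),\qquad
\Delta=(I+tvV)(I-tvV)^{-1}.
$$

The matrix $V$ is stable. On the imaginary axis it is a unimodular multiple of a reflection, and $V(j\omega_0)a=c$. Thus $\Delta\in\mathcal{RH}_\infty$, its singular values lie in $[1/R_v,R_v]$, and $\Delta(j\omega_0)x=y$.

At any frequency, $\Delta$ maps $z-z'$ to $z+z'$, where $z'=tvVz$ and $|z'|\le|v||z|$. Since

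$$
\cos\angle(z-z',z+z')\ge\frac{|z|^2-|z'|^2}{|z|^2+|z'|^2}\ge\cos\rho,
$$

we have $\theta(\Delta(j\omega))\le\rho(\omega)$. This suffices when $n=1$.

When $n\ge2$, the matrix $A=\Delta(j\omega)$ is normal, with spectrum of the form $\{\mu,1/\mu\}$. The normalized numerical range of a normal matrix depends only on its set of eigenvalues. Hence $\mathcal N(A)=\mathcal N(A^{-1})$, which is the complex conjugate of $\mathcal N(A)$. By (F2), $\Psi(A)\subset[-\rho(\omega),\rho(\omega)]$. $\blacksquare$

### 3) Statement 1 implies statement 2

Choose units $v_i$ such that $\rho_i=2\arctan|v_i|$ satisfies $r_i<\rho_i<r_i+\varepsilon$ and $\rho=\sum_i\rho_i<\pi/2$. Given $R$, take a controller from Definition 1 for the gain bound

$$
R'=\frac{R\max_iR_{v_i}}{1-\max_\omega\sin\rho(\omega)}.
$$

It stabilizes $kP$ for every $k\in[1/R,R]$.

Suppose that $\|T_k(j\omega_0)\|\sin\rho(\omega_0)>1$ for such a $k$. By continuity, we may assume $0<\omega_0<\infty$. All quantities below are evaluated at this frequency.

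Choose $z$ such that $y=T_kz$ satisfies $|z|<|y|\sin\rho$, and put $x=z-y$. Then

$$
\angle(y,-x)<\rho,\qquad 1-\sin\rho<|x|/|y|<1+\sin\rho .
$$

Divide the great-circle arc from $y/|y|$ to $-x/|x|$ into $m$ consecutive arcs of lengths at most $\rho_1,\dots,\rho_m$. Apply Lemma 5 to each arc, and multiply $\Delta_1$ by $k|x|/|y|$. This gives $\Delta_i\in\mathcal S_{R'}[-\rho_i,\rho_i]$ whose product satisfies $\Delta y=-kx$.

For $z'=(S+kT)^{-1}z\neq0$, we have $Sz'=x$ and $Tz'=y/k$. Hence $(S+\Delta T)z'=0$, which contradicts stability.

### 4) Statement 2 implies statement 1

Choose $\varepsilon>0$ such that $r'=r+m\varepsilon<\rho$. Given $R$, take the controller of statement 2 for the gain bound $R^m/\min_\omega\cos r'(\omega)$.

Let $\Delta_i\in\mathcal S_R[-r_i-\varepsilon,r_i+\varepsilon]$. By (F2) and (F3), their product satisfies $\theta(\Delta(j\omega))\le r'(\omega)$. Put $\Delta^t=(1-t)I+t\Delta$ for $t\in[0,1]$. Circular cones of half-angle less than $\pi/2$ are convex. Thus, at every frequency and for every $x\ne0$,

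$$
\angle(x,\Delta^tx)\le r',\qquad R^{-m}\cos r'\,|x|\le|\Delta^tx|\le R^m|x| .
$$

Suppose that $(S+\Delta^tT)z=0$ at some frequency, with $z\ne0$. Then $x=Tz\neq0$. Let $y=\Delta^tx$, and choose $k$ as in (2) with the angle $r'$. This $k$ lies in the design range. Since $(S+kT)z=kx-y$, we obtain

$$
k|x|=|T_k(kx-y)|\le\|T_k\|\,k|x|\sin r'<k|x|,
$$

a contradiction.

Therefore $\det(S+\Delta^tT)$ has no zeros on the extended imaginary axis for any $t$. It is identically $1$ at $t=0$. By the argument principle, $S+\Delta T$ is a unit.

### 5) Statement 2 implies statement 3

*An analytic idempotent.* Choose a scalar unit $v$ with $\sin r<|v|<\sin\rho$ on the imaginary axis. Let $T_k^{(N)}$ be the complementary sensitivities obtained for $R=N$. They satisfy $\|vT_k^{(N)}\|_\infty\le1$ for $1\le k\le N$. By Montel's theorem and a diagonal argument, a subsequence converges locally uniformly, for every integer $k\geq1$, to an admissible function $F_k$ with $\|vF_k\|_\infty\le1$.

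Every loop satisfies the resolvent identity $T_k(I-T_l)=(k/l)T_l(I-T_k)$. Hence

$$
F_k(I-F_l)=\frac kl\,F_l(I-F_k).
$$

Take a subsequence along which $F_l$ converges locally uniformly to some $\Pi$. Letting $l\to\infty$ along it gives $F_k(I-\Pi)=0$. Letting $k\to\infty$ along it then gives $\Pi^2=\Pi$. Moreover, $\Pi$ is admissible, is real on the real axis, and satisfies $\|v\Pi\|_\infty\le1$.

*A rational idempotent.* We work in the variable $\lambda$ and use Kato's transformation function [17, Sec. II.4.2]. Let $Y$ solve

$$
Y'=(\Pi'\Pi-\Pi\Pi')Y,\qquad Y(0)=I .
$$

Then $Y$ is analytic and invertible in the disk and has real Taylor coefficients. Differentiating $Y^{-1}\Pi Y$ shows that $\Pi=Y\Pi(0)Y^{-1}$.

For $t<1$, replace $Y(t\lambda)$ by a sufficiently long Taylor polynomial. This yields an idempotent $\Pi_t\in\mathcal{RH}_\infty$ within $1-t$ of $\Pi(t\lambda)$ on the closed disk. As $t\to1$, we have $\Pi_t\to\Pi$ locally uniformly. Since $v$ is continuous and nonzero on the closed disk,

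$$
\limsup_{t\to1}\ \max_\omega\|\Pi_t(j\omega)\|\sin r(\omega)\le\max_\omega\frac{\sin r(\omega)}{|v(j\omega)|}<1. \tag{9}
$$

It remains to restore admissibility. The function

$$
U_t=\Pi\Pi_t+(I-\Pi)(I-\Pi_t)
$$

satisfies $\Pi U_t=U_t\Pi_t$ and tends to $I$ locally uniformly. Let $G_t$ be the real matrix polynomial of degree less than $\deg b$ that agrees with $U_t$ at the zeros of $b$, with multiplicities. Then $G_t\to I$ uniformly on the closed disk, and $\Pi G_t-G_t\Pi_t$ is divisible by $b$.

For $t$ near $1$, the idempotent $G_t\Pi_tG_t^{-1}\in\mathcal{RH}_\infty$ therefore differs from $\Pi$ by $b$ times an analytic function. It is admissible by Lemma 3, and it satisfies (6) by (9).

### 6) Statement 3 implies statement 2

Choose a continuous $\rho$ with $r<\rho<\pi/2$ and $\|\Pi(j\omega)\|\sin\rho(\omega)<1$. Fix $R$. For $\eta\in(0,1)$, let

$$
A=\Pi-\eta\,b\,\Pi(\infty)\in\mathcal T(P),\qquad \Phi_z=zA\big(I+(z-1)A\big)^{-1}.
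$$

Here $z\in\mathbb C$, and $s$ ranges over the closed right half-plane together with $\infty$. Call $(z,s)$ *good* if the inverse exists at $s$ and, in case $s=\pm j\omega$, also $\|\Phi_z(s)\|\sin\rho(\omega)<1$.

For $\eta=0$ and $z\ne0$, the inverse exists and $\Phi_z=\Pi$. By compactness, we can fix $\eta>0$ so small that $(z,s)$ is good for all $s$ and all $z$ in a neighborhood of $[1/R,R]$.

Next, $A(\infty)=(1-\eta)\Pi(\infty)$. For $\operatorname{Re}z\ge0$, the inverse therefore exists at $s=\infty$, and

$$
\Phi_z(\infty)=\frac{z(1-\eta)}{\eta+z(1-\eta)}\,\Pi(\infty).
$$

The scalar factor has modulus at most $1$. Hence there is $s_0$ such that $(z,s)$ is good whenever $|s|\ge s_0$ and $z$ lies in a fixed neighborhood of the half-disk $\{\operatorname{Re}z\ge0,\ |z|\le R\}$.

Choose an integer $\mu\geq0$ such that $s^{-\mu}P^{-1}$ is proper, and put

$$
f(s)=(1+s/N)^{-1}(1+s/N^2)^{-\mu}.
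$$

As $N\to\infty$, we have $f\to1$ uniformly on $|s|\le s_0$. The distance from $f(s)$ to the right half of the unit disk also tends to zero uniformly in $s$. Indeed, the second factor is $1+O(N^{-1/2})$ for $|s|\le N^{3/2}$, and $|f|\le N^{-1/2}$ elsewhere.

For large $N$, the pair $(kf(s),s)$ is thus good for all $s$ and all $k\in[1/R,R]$. Set

$$
T=\Phi_f=A+(f-1)A\big(I+(f-1)A\big)^{-1}(I-A).
$$

By Lemma 3, $T\in\mathcal T(P)$, and it is the complementary sensitivity of the stabilizing controller

$$
C=fP^{-1}A(I-A)^{-1}.
$$

Finally,

$$
S+kT=\big(I+(kf-1)A\big)\big(I+(f-1)A\big)^{-1}
$$

is a unit, and $T_k=\Phi_{kf}$ satisfies the required bound. $\blacksquare$

## Appendix B: Proof of Theorem 3

Necessity follows from Theorem 1 and Lemma 1.

For sufficiency, use the coordinates (5) and pass to the leading block. This gives $T\in\mathcal T(P_0)$ satisfying (8). Let $b$ now be the Blaschke product associated with $P_0$.

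*Step 1: Making $S=I-T$ invertible on the axis.* Consider $T+b(\varepsilon_1+\varepsilon_2\lambda)I$ with $(\varepsilon_1,\varepsilon_2)\in\mathbb R^2$. This function is admissible. Its sensitivity is singular at a point $\lambda$ of the unit circle only if $\varepsilon_1+\varepsilon_2\lambda$ is an eigenvalue of $S/b$ there.

Each nonreal $\lambda$ excludes finitely many pairs $(\varepsilon_1,\varepsilon_2)$, and $\lambda=\pm1$ exclude finitely many lines. The excluded set is semialgebraic of dimension at most one. An arbitrarily small perturbation therefore makes $S$ invertible on the whole circle while preserving (8).

*Step 2: A stable scaling.* Extend $r$ evenly to negative frequencies. At each point of the circle, apply Lemma 2 with $A=T(j\omega)$ and $\gamma=1/\sin r(\omega)$. A solution of (3) at one point remains a solution nearby, and the solution sets are convex. A partition of unity therefore gives a continuous solution $H(\omega)$.

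Averaging $H(\omega)$ with $\overline{H(-\omega)}$ makes the solution conjugate-symmetric. Approximate it by a trigonometric polynomial with real coefficients, closely enough to preserve (3) and positivity. Spectral factorization then gives a unit $D\in\mathcal{RH}_\infty$ such that $H=D^*D$ on the axis.

*Step 3: The idempotent.* Define

$$
\Pi=XY,\qquad X=\begin{bmatrix}T\\DS\end{bmatrix},\qquad Y=\begin{bmatrix}I&D^{-1}\end{bmatrix}.
$$

Since $YX=T+S=I$, the matrix $\Pi$ is idempotent. On the axis,

$$
X^*X=T^*T+S^*HS,\qquad YY^*=I+H^{-1}.
$$

Thus (3) says that $X^*X<\gamma^2(YY^*)^{-1}$, which is equivalent to $\|\Pi(j\omega)\|<1/\sin r(\omega)$.

To check admissibility, let $\hat P=\operatorname{diag}(P_0,I_d)$. Then

$$
\hat P^{-1}\Pi=\begin{bmatrix}P_0^{-1}T\\DS\end{bmatrix}Y,\qquad
(I-\Pi)\hat P=\begin{bmatrix}I\\-D\end{bmatrix}\begin{bmatrix}SP_0&-TD^{-1}\end{bmatrix},
$$

$$
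\hat P^{-1}\Pi\hat P=\begin{bmatrix}P_0^{-1}TP_0&P_0^{-1}TD^{-1}\\DSP_0&DSD^{-1}\end{bmatrix}.
$$

None of these has a pole in $\mathbb C_+$. Because $2d\le n$, padding $\Pi$ with zeros gives an idempotent in $\mathcal T(P)$ satisfying (6). Theorem 1 completes the proof. $\blacksquare$

## Appendix C: Proof of Theorem 4

The bound $\varphi^\star\le\varphi_0$ follows from $\gamma^\star\ge\gamma_0$.

*The conformal map.* For $\varphi\in(0,\pi/2)$, let

$$
\mathcal E_\varphi=\{z:|z|+|1-z|<1/\sin\varphi\}.
$$

Let $F$ map the unit disk conformally onto $\mathcal E_\varphi$, with $F(0)=0$ and $F'(0)>0$. Then $\kappa(\varphi)=F^{-1}(1)$ is the pseudohyperbolic distance between the foci.

Under $z\mapsto2z-1$, the ellipse has foci $\pm1$ and semi-axes $1/\sin\varphi$ and $\cot\varphi$, whose sum is $\cot(\varphi/2)$. Schwarz's map of this ellipse onto the disk [18] sends the foci to $\pm\sqrt{\kappa_1}$, where $q(\kappa_1)=\tan^4(\varphi/2)$. Hence $\kappa(\varphi)=2\sqrt{\kappa_1}/(1+\kappa_1)$, and Landen's transformation gives

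$$
q(\kappa(\varphi))=\tan^2(\varphi/2).
$$

Thus $\kappa$ is increasing and $\kappa(\varphi_e)=1/\gamma_0$.

For $\varphi<\pi/4$, the normalized ellipse strictly contains the disk of radius $\cot\varphi$ centered at $0$. The points $\pm1$ have pseudohyperbolic distance $\sin2\varphi$ in that disk. The Schwarz–Pick lemma gives $\kappa(\varphi)<\sin2\varphi$. Taking $\varphi=\varphi_0/2$ proves $\varphi_0/2<\varphi_e$.

*The lower bound.* Let $\varphi<\varphi_e$ and $\kappa=\kappa(\varphi)$. Choose $T\in\mathcal T(P)$ with $\|T\|_\infty<1/\kappa$. The function $h(z)=F(\kappa z)$ fixes $0$ and $1$. Hence

$$
h(z)=z+z\,g(z)(1-z),
$$

where $g$ is analytic for $|z|<1/\kappa$ and has real Taylor coefficients.

By the unitary dilation theorem [19], the numerical range of $h(T(j\omega))$ lies in the convex hull of $h(\{|z|\le\|T\|_\infty\})$. This is a compact subset of $\mathcal E_\varphi$. Replacing $g$ by a sufficiently long Taylor polynomial preserves the inclusion in $\mathcal E_\varphi$ and, by Lemma 3, gives an element of $\mathcal T(P)$. Theorem 3 yields $\varphi^\star\ge\varphi$.

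*The case $d=1$.* Let $\varphi<\varphi^\star$. Theorem 3 gives a scalar $T\in\mathcal T(P_0)$ whose boundary values lie in $\mathcal E_\varphi$. By the maximum principle, all its values lie in a smaller closed confocal ellipse.

The function $h=F^{-1}/\kappa(\varphi)$ fixes $0$ and $1$, and its modulus is less than $1/\kappa(\varphi)$. Write $h(z)=z+z\,g(z)(1-z)$ as before. By Runge's theorem, $g$ can be approximated by real polynomials on the smaller ellipse. Lemma 3 then gives an element of $\mathcal T(P_0)$ of norm less than $1/\kappa(\varphi)$. Hence $\gamma_0<1/\kappa(\varphi)$, that is, $\varphi<\varphi_e$.

*Attainment.* For distinct $p,z>0$, the plant $\operatorname{diag}((s-z)/(s-p),1)$ has $d=1$ and $\gamma_0=(z+p)/|z-p|$. These plants attain the lower bound for every $\gamma_0>1$.

For the upper bound, let $a>0$ and $b_0=(s-1)/(s+1)$, and put

$$
P_0=\begin{bmatrix}1/b_0&0\\a&b_0\end{bmatrix},\qquad
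\Pi=\begin{bmatrix}1&0\\ab_0&0\end{bmatrix}.
$$

Substitution shows that $\Pi$ is an idempotent in $\mathcal T(P_0)$, and its norm is $\sqrt{1+a^2}$.

For any $T\in\mathcal T(P_0)$, the first two admissibility conditions give $T_{11}(1)=1$ and $T_{21}(1)=T_{22}(1)=0$. The $(2,1)$ entry of $P_0^{-1}TP_0$ is

$$
\frac{T_{21}/b_0-aT_{11}+aT_{22}}{b_0}-a^2T_{12}.
$$

It has no pole at $s=1$, so $(T_{21}/b_0)(1)=a$. The maximum principle, applied to the vector $(T_{11},T_{21}/b_0)$, gives $\|T\|_\infty\ge\sqrt{1+a^2}$.

Thus $\gamma^\star=\gamma_0=\sqrt{1+a^2}$ for the plant $\operatorname{diag}(P_0,I_2)$, which satisfies $2d\le n$. $\blacksquare$

## References

[1] C. Chen, W. Chen, D. Zhao, J. Chen, and L. Qiu, "A cyclic small phase theorem," arXiv:2312.00956.

[2] P. P. Khargonekar and A. Tannenbaum, "Non-Euclidian metrics and the robust stabilization of systems with parameter uncertainty," *IEEE Trans. Autom. Control*, vol. 30, pp. 1005–1013, 1985.

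[3] J. C. Doyle, B. A. Francis, and A. R. Tannenbaum, *Feedback Control Theory*. Macmillan, 1992.

[4] K. Zhou, J. C. Doyle, and K. Glover, *Robust and Optimal Control*. Prentice Hall, 1996.

[5] X. Yang, W. Chen, and L. Qiu, "The θ-symmetric SRG with applications to stability of cactus dynamic networks," arXiv:2608.12591, 2026.

[6] D. Zhang, D. Zhao, P. Braun, and J. Chen, "Symmetry is almost all you need: Robust stability with uncertainty induced by symmetric SRG regions," arXiv:2604.12960, 2026.

[7] C. Chen *et al.*, "The singular angle of nonlinear systems," arXiv:2109.01629.

[8] W. M. Haddad, V. Chellaboina, and B. Gholami, "Controller synthesis with guaranteed closed-loop phase constraints," *Automatica*, vol. 44, 2008.

[9] A. Tannenbaum, "On the multivariable gain margin problem," *Automatica*, vol. 22, 1986.

[10] H. Maeda and M. Vidyasagar, "Infinite gain margin problem in multivariable feedback systems," *Automatica*, vol. 22, pp. 131–133, 1986.

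[11] W. Yan and B. D. O. Anderson, "The simultaneous optimization problem for sensitivity and gain margin," *IEEE Trans. Autom. Control*, vol. 35, pp. 558–563, 1990.

[12] H. Wielandt, *Topics in the Analytic Theory of Matrices*. University of Wisconsin lecture notes, 1967.

[13] T. Ando, "Structure of operators with numerical radius one," *Acta Sci. Math. (Szeged)*, vol. 34, pp. 11–15, 1973.

[14] M.-D. Choi and C.-K. Li, "Numerical ranges and dilations," *Linear Multilinear Algebra*, vol. 47, pp. 35–48, 2000.

[15] M. Vidyasagar, *Control System Synthesis: A Factorization Approach*. MIT Press, 1985.

[16] S. Treil and B. D. Wick, "Analytic projections, the corona problem and geometry of holomorphic vector bundles," *J. Amer. Math. Soc.*, vol. 22, pp. 55–76, 2009.

[17] T. Kato, *Perturbation Theory for Linear Operators*, 2nd ed. Springer, 1976.

[18] G. Szegő, "Conformal mapping of the interior of an ellipse onto a circle," *Amer. Math. Monthly*, vol. 57, pp. 474–478, 1950.

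[19] B. Sz.-Nagy and C. Foiaş, *Harmonic Analysis of Operators on Hilbert Space*. North-Holland, 1970.
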